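# Certifying All Boxes of the Multi-objective Integer Minimum Cost Flow Problem with One Partition Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact method for the Multi-objective Integer Minimum Cost Flow Problem (MOIMCF) must certify that no box of the final search region contains a feasible vector. An objective-space method may branch differently for each box, whereas the circulation-ranking algorithm of Sedeño-Noda uses one tree of arc-bound decisions for all of them. We study the cost of sharing the tree when a leaf may use any weighted-sum bound. We construct unit-capacity networks with $m$ arcs in which each box is certified by a tree with three leaves, while a common tree needs $2^{\Omega(m^{1/3})}$ leaves with two objectives and $2^{\Omega(\sqrt m)}$ with three or more. The algorithm obeys the same lower bounds. Conversely, fix the number $q$ of objectives and suppose that the numerical data and the smallest trees for the individual boxes are polynomially bounded in $m$. Then a common tree with $2^{O(m^{(q-1)/(q+1)}\log^4 m)}$ leaves exists, and with unit capacities $2^{O(\sqrt m\log^4 m)}$ leaves suffice. Under these assumptions the optimal exponent of $m$ is $1/3$ for $q=2$ and $1/2$ for $q=3$, and with unit capacities it remains $1/2$ for every larger $q$.

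*Keywords:* Multi-objective Integer Minimum Cost Flow; Branch-and-Bound; Lower Bounds; Search Region.

## 1. Introduction

In the MOIMCF, each of the $m$ arcs of a capacitated network has $q$ costs, and one integer flow is sought for every nondominated cost vector. Once these flows are known, it remains to prove that none is missing. The vectors that they neither dominate nor equal form a union of boxes, the search region [13], and each box must be shown to contain no feasible vector.

This proof can be organized in two ways. Objective-space methods [5, 20] solve integer programs attached to individual boxes, each with its own branching tree. Decision-space methods [18] partition the feasible set once and compare every part with all the boxes. The circulation-ranking algorithm of Sedeño-Noda [17] is of the second kind. It branches on the flow of single arcs and excludes boxes by weighted-sum bounds and negative-cycle detections. On six hard instances examined in [17], at least 94% of the processed parts contribute no nondominated vector, and reducing this work is proposed there as the main open direction. We ask how much of such work can be forced by the use of a common tree alone.

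The classical lower bounds for branch-and-bound [12, 4, 6] concern one integer program, which here means one box. They give no information when every box is easy. The use of one tree for several right-hand sides is studied in sensitivity analysis [7], and the value function is closely related to the nondominated set [10]. Branching in the objective space has been added to decision-space methods and evaluated computationally [19, 11]. Overlaying the trees of all the boxes gives a common tree whose size is at most the product of their sizes. We have not found a published improvement of this bound for flows, or an example in which sharing has a superpolynomial cost.

Our upper bounds rest on one observation. Fix each arc in turn at each of its bounds, and average the convex hulls of the resulting sets of cost vectors. The average lies strictly inside the original hull, so some single decision shrinks the hull by a definite amount. We measure progress by the volumes of Macbeath regions [15]. We also use approximation theorems for convex bodies [8, 2], the counting argument behind the rank of a decision tree [9], ball growing [14] and bases of maximum determinant [3].

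There are three contributions.

First, we construct unit-capacity networks in which three leaves suffice for each box, while a common tree needs $2^{\Omega(m^{1/3})}$ leaves for $q=2$ and $2^{\Omega(\sqrt m)}$ for $q\ge3$ (Theorem 1). The bounds extend to the algorithm of [17], including its reduced-cost tests (Corollary 1).

Second, let $q$ be fixed, let every box have a tree with at most $T$ leaves, and let $H$ bound $m$, the total capacity and the objective values. We prove that a common tree with $2^{O(m^{(q-1)/(q+1)}\log T\log^3H)}$ leaves exists (Theorem 2). For polynomial $T$ and $H$, this matches the exponents of Theorem 1 when $q=2$ and $q=3$.

Third, with unit capacities the exponent stops growing at three objectives: $2^{O(\sqrt m\log T\log^3H)}$ leaves suffice for every fixed $q$ (Theorem 3). Both upper bounds concern the existence of trees, not the time needed to find them.

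Section 2 defines the model and Section 3 proves the lower bounds. Section 4 develops the tools for the upper bounds, which are proved in Sections 5 and 6. Section 7 concludes.

## 2. Boxes, certificates and partition trees

Let $G=(V,A)$ have $m$ arcs, integer balances, integer bounds $l\le u$ and costs $c_e\in\mathbb Z^q$. The set $X$ of feasible integer flows is assumed nonempty. Throughout, $q\ge2$ is fixed, and implicit constants depend only on $q$. Let $H\ge2$ be an integer such that

$$H\ge m,\qquad H>\sum_{e\in A}(u_e-l_e),\qquad c(X)\subseteq[-H,H]^q .$$

A *restriction* $P$ is given by integer bounds $l\le l^P\le u^P\le u$, and $X(P)$ is the set of flows of $X$ that respect them. An arc is *free* in $P$ if $l^P_e<u^P_e$. We write $G_P(x)$ for the residual network of $x\in X(P)$, and put

$$K(P)=\operatorname{conv}c(X(P)).$$

Flow polytopes are integral, so $K(P)$ is also the set of cost vectors of the fractional flows of $P$. We also use the conformal decomposition of a difference of flows into residual circuits [1].

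For $v\in\mathbb R^q$, let $B(v)=\{y\in\mathbb R^q:y\le v\}$. This box is *empty* if it contains no vector of $c(X)$. Let $\mathcal V$ be the set of integer vectors $v\in[-H,H]^q$ whose box is empty.

**Definition 1** (Certificate). *A restriction $P$ certifies $v$ if $K(P)\cap B(v)=\emptyset$. Equivalently, some $\mu\ge0$ satisfies $\mu\cdot c(x)>\mu\cdot v$ for all $x\in X(P)$.*

The weights may depend on both $P$ and $v$. No convex lower bound set for $P$ excludes more boxes.

**Definition 2** (Partition tree). *A partition tree is a binary tree of restrictions. The children of an inner node $P$ impose $x_e\le t$ and $x_e\ge t+1$, for an arc $e$ and an integer $t$ with $l_e^P\le t<u_e^P$. Its size is its number of leaves. Among the trees whose root has bounds $l,u$, let $\tau(v)$ be the least size of one whose leaves all certify $v$. Let $\tau$ be the least size of one whose leaves all certify every $v\in\mathcal V$.*

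We put $T=\max\{2,\max_{v\in\mathcal V}\tau(v)\}$. The values $T$ and $\tau$ do not change if only the boxes of the final search region are considered. Indeed, those boxes are empty, and within the range of the feasible vectors every empty box with an integer corner lies in one of them.

A tree can be *grafted* on any restriction by applying its decisions and skipping the redundant ones. This does not increase its size.

An *extreme decision* $a$ in $P$ fixes a free arc at its lower or upper bound, and $P_a$ denotes the resulting restriction. *Branching on $a$* creates the child $P_a$, which we call *marked*, and the complementary child.

**Lemma 1** (Counting marks). *A tree built by branching on extreme decisions, with at most $k$ marks on every path from the root, has at most $H^k$ leaves.*

*Proof.* Each branching reduces $\sum_e(u^P_e-l^P_e)$, so the depth is at most $H-1$. A leaf is determined by the set of depths at which its path is marked. There are at most $H^k$ such sets. □

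## 3. Networks that need a large common tree

We first treat $q\in\{2,3\}$ and put $g=q-1$. For an integer $R\ge2$, let

$$J=R^g,\qquad k=14J,\qquad \ell=2R,\qquad N=k\ell=28JR .$$

The network has $J$ special circuits, each profitable for a different weight vector. One box can be settled by deciding whether one of these circuits is used. We shall show that a common tree cannot cheaply discover which circuit matters.

### 3.1. The construction

All balances are zero. An *edge* consists of two antiparallel arcs, called forward and backward, with bounds $[0,1]$. It is *off* if both carry 0, *on* if both carry 1, and *idle* in either case. Otherwise it carries one unit of net flow, forward or backward. With $\mathbf e_i$ denoting the unit vectors, there are three kinds of edges.

- An *$(i,\theta)$-token*, where $1\le i\le g$ and $1\le\theta\le2R+1$, has one arc of cost $\mathbf e_i-\theta\mathbf e_q$ and one of cost zero. We call $i$ its *type* and $\theta$ its *threshold*. A *pair* consists of two such tokens in series, with their costly arcs pointing in opposite directions.
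- A *bypass edge* has cost $\ell\mathbf e_q$ on both arcs.
- A *link edge* has forward cost $-R\mathbf e_q$ and backward cost $6R\mathbf e_q$.

The network is assembled around a node called the *hub*.

- For $1\le i\le g$ and $1\le r\le R$, the *leg* $(i,r)$ joins the hub to a new node $t_{i,r}$ through $k$ layers in series. Each layer consists of a *lane*, which is a path of $\ell$ pairs of $(i,2r)$-tokens, in parallel with $R^{g-1}$ bypass edges. A leg thus has $2N$ tokens.
- For $j\in\{1,\dots,R\}^g$, the *link* $j$ is a path of $k$ link edges. It is directed from $t_{1,j_1}$ to $t_{2,j_2}$ if $g=2$, and from $t_{1,j_1}$ to the hub if $g=1$.
- For each $i$ and each odd $\theta$, *pendant* $(i,\theta)$-tokens join the hub to distinct new nodes. There are $4RN$ of them if $\theta=1$, and $2N$ otherwise.

Let $W_j$ be the circuit that traverses link $j$ forward and closes through the lanes of the legs $(i,j_i)$.

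There are $\Theta(R^2J)$ tokens and $\Theta(J^2)$ other edges. Hence

$$m=\Theta(R^{g+2}),\qquad J=\Theta\big(m^{g/(g+2)}\big).\tag{1}$$

Parallel arcs can be avoided by subdividing each arc, which affects none of the arguments.

### 3.2. Prices

For $\mu\in\mathbb Z^g_{\ge0}$, the *price* of a vector $y$ is $\pi_\mu(y)=y_q+\sum_{i\le g}\mu_iy_i$. For a flow we abbreviate $\pi_\mu(c(x))$ to $\pi_\mu(x)$. Summing over all tokens, let

$$\Phi(\mu)=\sum\min\{0,\mu_i-\theta\}.$$

The *surcharge* of an $(i,\theta)$-token in a flow is its price minus $\min\{0,\mu_i-\theta\}$. The surcharge of any other edge is its price. The surcharges add up to $\pi_\mu(x)-\Phi(\mu)$.

**Lemma 2** (Price bounds). *Let $x\in X$ and $\mu\in\mathbb Z^g_{\ge0}$.*

*(i) We have $\pi_\mu(x)\ge\Phi(\mu)$, unless $\mu=2j$ for a link $j$ that carries forward flow in $x$.*

*(ii) If link $j$ carries forward flow and $\mu\in2j+\{-1,1\}^g$, then $\pi_\mu(x)\ge\Phi(\mu)+(g-\frac12)N$.*

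*Proof.* Idle edges have nonnegative surcharge, and pendant tokens are always idle. A pair with nonzero net flow uses exactly one costly arc, so its surcharge is $|\mu_i-\theta|$. A bypass edge with nonzero net flow has surcharge $\ell$. Therefore leg $(i,r)$ has nonnegative surcharge, and at least $N$ per unit of net flow if $\mu_i\ne2r$. A link has surcharge $-N/2$ with forward flow and $3N$ with backward flow.

Replace every leg and link by a single edge, and decompose the net flow conformally into simple cycles. Charge each cycle the bounds just obtained. The cycle corresponding to $W_j$ is charged

$$N\cdot|\{i:\mu_i\ne2j_i\}|-N/2 .$$

Every cycle contains a link, and links that meet at a node $t_{i,r}$ are traversed in opposite senses. So every cycle other than the $W_j$ has $b\ge1$ backward links and at most $b+1$ forward links. It is charged at least $3bN-(b+1)N/2\ge2N$.

A negative charge thus occurs only for $W_j$ with $\mu=2j$, which proves (i). In (ii) all coordinates of $\mu$ are odd. There is at least one cycle, and each is charged at least $(g-\frac12)N$. □

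### 3.3. One box

**Proposition 1** (Three leaves suffice). *Every $v\in\mathcal V$ satisfies $\tau(v)\le3$.*

*Proof.* If $v_i<0$ for some $i\le g$, the root certifies $v$. Otherwise, for each $i$, switch on the $v_i$ tokens of type $i$ with the largest thresholds, or all of them if there are fewer. Leave every other edge off, and call this flow $x^0$. Let $\mu_i$ be the largest threshold of a token of type $i$ that is off, or $0$ if there is none. Then $\pi_\mu(x^0)=\Phi(\mu)$.

We have $c^i(x^0)\le v_i$ for $i\le g$, with equality if $\mu_i>0$. Since the box is empty, $v_q<c^q(x^0)$, and so $\pi_\mu(v)<\Phi(\mu)$. By Lemma 2(i), the root certifies $v$ unless $\mu=2j$ for some link $j$.

In that case, branch on the forward arc of one edge of link $j$ and, where it carries 1, on its backward arc. Two of the three leaves exclude forward flow on the link, and they certify $v$ by Lemma 2(i).

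For the third leaf, let $n_i$ be the number of tokens of type $i$ with threshold above $2j_i$. Then $v_i=n_i+N+D_i$ with $|D_i|\le N$. Define $x^1$ by sending one unit around $W_j$ and, among the tokens of type $i$ outside leg $(i,j_i)$, switching on the $n_i+D_i$ with the largest thresholds. Then $c^i(x^1)=v_i$ for $i\le g$, and hence $v_q<c^q(x^1)$.

Put $\mu'_i=2j_i-1$ if $D_i\ge0$, and $\mu'_i=2j_i+1$ otherwise. At least $N$ tokens of type $i$ have threshold $\mu_i'$, so all edges outside $W_j$ have zero surcharge for $\mu'$. Therefore

$$\pi_{\mu'}(v)<\pi_{\mu'}(x^1)=\Phi(\mu')+(g-\tfrac12)N,$$

and the third leaf certifies $v$ by Lemma 2(ii). □

### 3.4. All boxes

A flow is *idle* if all its edges are idle. A restriction *touches* an edge if some arc of that edge is not free.

**Proposition 2** (A surviving box). *Let $P$ contain an idle flow and touch fewer than $J$ edges. Then there are $y^0,y^1\in X(P)$ such that $v=\lceil(c(y^0)+c(y^1))/2\rceil$ has the following properties.*

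*(i) The box $B(v)$ is empty. Thus $v\in\mathcal V$, and $P$ does not certify $v$.*

*(ii) For every $t\in\{0,1\}$, arc $e$ and objective $r$, some $y\in X(P)$ satisfies $y_e=y^t_e$ and $c^r(y)\le v_r$.*

*Proof.* Reject an index $j$ if its link is touched, or if one of its legs has at least $R^{g-1}$ touched edges. Each leg belongs to $R^{g-1}$ indices, so the number of rejected indices is at most the number of touched edges. Fix an index $j$ that is not rejected.

In $x^0$, let the tokens of type $i$ with threshold above $2j_i$ be on, and all other edges off. Obtain $x^1$ from $x^0$ by sending one unit around $W_j$. For $\mu=2j$ and $\mu'=2j+\mathbf 1$,

$$\begin{aligned}\pi_\mu(x^0)&=\Phi(\mu),&\pi_\mu(x^1)&=\Phi(\mu)-N/2,\\ \pi_{\mu'}(x^0)&=\Phi(\mu'),&\pi_{\mu'}(x^1)&=\Phi(\mu')+(g-\tfrac12)N.\end{aligned}$$

We move these flows into $P$ in two steps. First, whenever a lane of $W_j$ contains a touched edge, switch that lane off in $x^1$ and send the unit through an untouched bypass edge of the same layer. Such an edge exists by the choice of $j$. Each rerouting raises either price by at most $2R$.

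All touched edges are now idle in both flows. Second, give each of them its state in the idle flow contained in $P$. Each change raises either price by at most $5R$. The resulting flows $y^0,y^1$ belong to $X(P)$.

Rounding up their average cost adds less than $7R$ to either price. The total increase is therefore less than $7R(J-1)+7R=N/4$. Hence

$$\pi_\mu(v)<\Phi(\mu),\qquad \pi_{\mu'}(v)<\Phi(\mu')+(g-\tfrac12)\tfrac N2+\tfrac N4\le\Phi(\mu')+(g-\tfrac12)N .$$

By Lemma 2, every feasible flow has a higher price than $v$ for $\mu$ or for $\mu'$. This proves (i).

The flows $y^0$ and $y^1$ differ by one unit on link $j$ and on one lane or bypass edge in each layer of its legs. Their costs therefore differ by at most $N$ in an objective $r\le g$, and by at most $5RN$ in objective $q$. So $c^r(y^t)\le v_r+N/2$ for $r\le g$, and $c^q(y^t)\le v_q+3RN$.

For $r\le g$, switch off $N/2$ pendant $(r,2R+1)$-tokens of $y^t$. For $r=q$, switch on $3RN$ pendant $(1,1)$-tokens. Since $J\le N$, these tokens can be chosen untouched and not containing $e$. This proves (ii). □

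**Theorem 1** (Lower bound). *For every $q\ge2$ there are instances with arbitrarily many arcs $m$, bounds $0\le x_e\le1$ and costs of absolute value $O(m^{1/3})$, such that $\tau(v)\le3$ for every $v\in\mathcal V$, whereas*

$$\tau\ge2^{\Omega(m^{1/3})}\quad\text{if }q=2,\qquad \tau\ge2^{\Omega(\sqrt m)}\quad\text{if }q\ge3 .$$

*Proof.* Let $q\le3$. The edges can be switched on and off independently. A restriction that touches at least $J$ edges therefore contains at most a fraction $2^{-J}$ of the idle flows. Consequently, any family of fewer than $2^J$ restrictions that covers $X$ has a member to which Proposition 2 applies. This gives $\tau\ge2^J$, and (1) and Proposition 1 complete the proof. For $q>3$, append objectives that are identically zero. □

These instances have polynomially many boxes, so their separate trees have polynomial total size.

### 3.5. The circulation-ranking algorithm

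Algorithm 4 of [17] needs a further argument, because its reduced-cost tests use integrality and can be stronger than Definition 1. We recall the rules that matter.

A state $S$ stores, for each objective $r$, a flow $x^r$ that minimizes $c^r$ and nonnegative reduced costs $\bar\gamma^r$ on $G_S(x^r)$. A box $B(v')$ is excluded by a weighted-sum bound, or by an unsuccessful detection at $S$ or at an ancestor. The state is discarded when it is infeasible or all current boxes are excluded.

A detection uses objectives $s$ and $r$ with $B_s=v'_s-c^s(x^s)\ge0$ and $B_r=c^r(x^s)-v'_r\ge1$. It seeks a circuit of $G_S(x^s)$ whose cost $\gamma$ makes $(B_r\gamma^s+B_s\gamma^r,\gamma^r)$ lexicographically negative. If $B_s=0$, only $\gamma^r$ is used. A residual arc $a$ of an arc $e$ is ignored if, for some $i$ with $x^i_e=x^s_e$,

$$\bar\gamma^i_a>v'_i-c^i(x^i).\tag{2}$$

Finally, if (2) holds for an arc $a$ of $G_S(x^i)$ and all boxes not yet excluded, the *fixing* rule removes the flows that move $e$ away from $x^i_e$ in the direction of $a$.

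**Corollary 1** (Number of states). *On the instances of Theorem 1, Algorithm 4 of [17] extracts at least $2^J/(2m+2)$ states. This holds for every family of weights, warm start, extraction order and choice of circuits and opening arcs.*

*Proof.* An extraction discards at most two states. Its fixing step removes at most $2m$ restrictions, one per arc and direction. All these restrictions together cover $X$. If there were fewer extractions than claimed, one of them, $P$, would satisfy the hypotheses of Proposition 2. Take the corresponding $y^0,y^1,v$. Since $B(v)$ is empty, at every moment some current box has a corner $v'\ge v$.

Let $S$ be any state with $X(S)\supseteq X(P)$, and let $v'\ge v$. No weighted-sum bound excludes $B(v')$ at $S$.

Suppose that $y^t$ moves an arc $e$ away from $x^i_e$ in the direction of $a$. Proposition 2(ii) gives a flow $y$ that does the same and has $c^i(y)\le v_i$. The difference $c^i(y)-c^i(x^i)$ is a sum of nonnegative reduced costs that includes $\bar\gamma^i_a$. Hence (2) fails.

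A detection for $v'$ therefore keeps every arc in the conformal decompositions of $y^0-x^s$ and $y^1-x^s$. The average of these two circulations has $\gamma^s\le B_s$ and $\gamma^r\le-B_r$. Its weight is lexicographically negative, so one of the circuits is negative too, and the detection succeeds.

Thus no box containing $v$ is ever excluded at a state containing $P$, and $P$ is not a discarded state. Nor was it removed by fixing through an arc $a$: in that case $y^0$ would move in the direction of $a$, and (2) would fail. This is a contradiction. □

## 4. Averaging and volumes

Sums of sets below are Minkowski sums. For the standard facts on convex bodies we refer to [16].

**Lemma 3** (Averaging). *Let $E$ be a nonempty set of free arcs of $P$. Suppose that $X(P_a)\ne\emptyset$ for all $2|E|$ extreme decisions $a$ on $E$. If $x,x'\in X(P)$ agree outside $E$ and $z=c(x')-c(x)$, then*

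$$\frac1{2|E|}\sum_aK(P_a)+\frac1{2|E|}[-z,z]\subseteq K(P).$$

*Proof.* Choose a fractional flow of each $P_a$, and let $\bar x$ be their average. For $e\in E$, one of the chosen flows is at each bound of $e$. So $\bar x_e$ is at distance at least $(u^P_e-l^P_e)/(2|E|)$ from both bounds. Hence $\bar x+\lambda(x'-x)$ is a fractional flow of $P$ whenever $|\lambda|\le1/(2|E|)$. □

Let $\eta=1/(2(q+1)!\,H^q)$ and $B^+(v)=B(v+\eta\mathbf 1)$.

**Lemma 4** (Enlarged boxes). *If $P$ certifies $v\in\mathcal V$, then $K(P)\cap B^+(v)=\emptyset$.*

*Proof.* Assume $X(P)\neq\emptyset$, and minimize $t\ge0$ subject to

$$\sum_{x\in X(P)}\lambda_xc(x)\le v+t\mathbf 1,\qquad\sum_x\lambda_x=1,\qquad\lambda\ge0 .$$

The optimum is positive. The data are integral and every basis has determinant at most $(q+1)!\,H^q$ in absolute value. So the optimum is at least $2\eta$. □

We build a common tree in stages. Fix a restriction $S$ with $d=\dim K(S)\ge1$, and measure volumes in the affine hull of $K(S)$. For a restriction $P$ of $S$, call $v\in\mathcal V$ *live* if $\dim K(P)=d$ and $P$ does not certify $v$. A *stage* is a tree rooted at $S$ with no live vector at any leaf.

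A leaf of a stage either certifies all of $\mathcal V$ or has a hull of smaller dimension. A restriction whose hull has at most one point certifies all of $\mathcal V$. At most $q$ successive stages therefore give a common tree, and it suffices to bound the size of one stage.

The *Macbeath region* of $p\in K(P)$ is $M_P(p)=K(P)\cap(2p-K(P))$. It is the largest subset of $K(P)$ that is symmetric about $p$. Define

$$w_v(P)=\max\{\operatorname{vol}M_P(p):p\in K(P)\cap B^+(v)\},$$

with $w_v(P)=0$ if there is no such $p$. This quantity does not increase when $P$ is restricted further.

**Lemma 5** (Range of the volumes). *There is a constant $C=C(q)$ such that, whenever $v$ is live in $P$,*

$$H^{-C}\le w_v(P)\le\operatorname{vol}K(P)\le H^C .$$

*Proof.* The body $K=K(P)$ has diameter at most $2\sqrt qH$, which gives the last inequality. It contains a $d$-simplex with integer vertices, so $\operatorname{vol}K\ge1/d!$.

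Let $o$ be its centroid, let $y\in K\cap B(v)$, and put $\varepsilon=\eta/(2H)$ and $p=y+\varepsilon(o-y)$. Then $p\in B^+(v)$ and $p+\varepsilon(K-o)\subseteq K$. The centroid satisfies $-(K-o)\subseteq d(K-o)$. Hence $M_P(p)$ contains $p+(\varepsilon/d)(K-o)$, whose volume is at least $(\varepsilon/d)^d/d!$. □

## 5. An upper bound for arbitrary capacities

Let $K\subset\mathbb R^d$ be a convex body with centroid at the origin, and let $0<\delta\le1/4$. We use two published results, both trivial for $d=1$.

**(D)** (Dudley [8]) There are $O(\delta^{-(d-1)/2})$ linear functions $\mu_i$ with $\max_K\mu_i=1$ such that $\{y:\mu_i(y)\le1\text{ for all }i\}\subseteq(1+\delta)K$.

**(C)** (Arya, da Fonseca and Mount [2]) The body $K$ is covered by $O(\delta^{-(d-1)/2})$ centrally symmetric convex bodies whose dilations by a factor 2 about their centres lie in $(1+\delta)K$.

Statement (D) is the usual bound for the Hausdorff distance, applied after a linear map that places $K$ between two balls about the origin with comparable radii.

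Apply (C) to $(1-\delta)K$. Divide each covering body $z+Q$, where $Q=-Q$, into $O(1)$ parts within which all differences belong to $Q/(2d)$. We obtain $O(\delta^{-(d-1)/2})$ *cells* that cover $(1-\delta)K$ and satisfy

$$p'\pm2d(p-p')\in K\quad\text{whenever $p$ and $p'$ lie in the same cell.}\tag{3}$$

Let $L=O(\delta^{-(d-1)/2})$ bound both the number of functions and the number of cells.

The next result removes the outer layer of the hull without using the tree of any box.

**Proposition 3** (Erosion). *Let $K=K(P)$ have dimension $d$, and place the origin at its centroid. There is a tree rooted at $P$, with $O(L+m\delta\log(2L))$ marks on every path, in which every leaf $P'$ satisfies*

$$K(P')\subseteq(1-\delta)K\qquad\text{or}\qquad\operatorname{vol}K(P')\le\tfrac12\operatorname{vol}K .$$

*Proof.* Consider a node $P'$ that satisfies neither condition. Put $\Delta_i=\max_{K(P')}\mu_i-(1-2\delta)$, so that $\Delta_i\le2\delta$, and call $i$ *open* if $\Delta_i>0$. By (D), the number $L'$ of open indices is positive.

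The volume of $K$ is at least $1/d$ times the product of its width in a direction and its largest section orthogonal to that direction. The volume of $K(P')$ is at most its own width times that section. Since $\mu_i$ varies by at least 1 on $K$, it varies by at least $1/(2d)$ on $K(P')$.

If some extreme decision leaves no feasible flow, branch on it. Its marked child is a leaf. Otherwise, apply Lemma 3 to all free arcs, with $x$ and $x'$ minimizing and maximizing $\mu_i$. For every $i$ this gives

$$\sum_a\Big(\max_{K(P')}\mu_i-\max_{K(P'_a)}\mu_i\Big)\ge\frac1{2d}.$$

Some decision $a$ therefore lowers the sum of the $\Delta_i$ over the open indices by at least $L'/(4dm)$. Branch on it.

Along a path, at most one mark leads to an infeasible leaf, and at most $L$ marks close an index. Consider the other marks taken while $2^t\le L'<2^{t+1}$. The sum $\sum_i\max\{\Delta_i,0\}$ is then at most $2^{t+2}\delta$. It never increases, and it falls by at least $2^t/(4dm)$ at each such mark. So there are at most $16dm\delta$ of them for each $t$. □

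**Theorem 2** (Arbitrary capacities). *For fixed $q$, every instance satisfies*

$$\log\tau=O\big(m^{(q-1)/(q+1)}\log T\log^3H\big).$$

*Proof.* We build a stage in rounds. A round starts at a restriction $P$ with a live vector and applies Proposition 3 to $K=K(P)$. Next, in every cell that meets some $B^+(v)$ with $v\in\mathcal V$, choose one point $p$ of such an intersection. Graft a smallest tree for the corresponding $v$ on all current leaves. By Lemmas 1 and 4, the round has at most

$$H^{O(L+m\delta\log(2L))}\,T^L\tag{4}$$

leaves, and no chosen point lies in the hull of any of them.

Let $P''$ be a leaf with $\operatorname{vol}K(P'')>\frac12\operatorname{vol}K$. Then $K(P'')\subseteq(1-\delta)K$. For any $v\in\mathcal V$, a point $p'\in K(P'')\cap B^+(v)$ thus shares a cell with a chosen point $p$. We claim that

$$\operatorname{vol}M_{P''}(p')\le\tfrac12\operatorname{vol}M_P(p').\tag{5}$$

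Translate $p'$ to the origin. Since $p\notin M_{P''}(p')$, there is a unit vector $\nu$ with $\rho=\nu\cdot p>0$ such that this symmetric set lies in the slab $|\nu\cdot y|\le\rho$. Let $\sigma$ be the $(d-1)$-volume of the central section of $M_P(p')$ orthogonal to $\nu$. By Brunn's theorem it is the largest parallel section, so the left side of (5) is at most $2\rho\sigma$. By (3), $M_P(p')$ contains the double cone over this section with apexes $\pm2dp$. That cone has volume $4\rho\sigma$, which proves (5).

Every round therefore at least halves $\operatorname{vol}K(P)\cdot\max_vw_v(P)$. By Lemma 5, no vector is live after $O(\log H)$ rounds.

Take $\delta=m^{-2/(q+1)}/4$. Both $L$ and $m\delta$ are then $O(m^{(q-1)/(q+1)})$, and $\log(2L)=O(\log H)$. The bound follows from (4). □

## 6. An upper bound for unit capacities

The exponent in Theorem 2 tends to 1 as $q$ grows. We now use the residual network to keep it at $1/2$.

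Assume $u_e-l_e\le1$ for every arc, so that each free arc has exactly one residual arc. Put $s=\lfloor\log_2T\rfloor$ and $h=4\lceil\sqrt m\,\rceil$. For $Z\subseteq V$, let $\deg Z$ be the sum of the degrees in $G$ of its nodes.

**Definition 3** (Well-connected restriction). *A feasible restriction $P$ is well connected if, for every $x\in X(P)$ and every set $F$ of at most $s$ arcs, every finite distance in $G_P(x)-F$ is at most $h$. Distances count arcs.*

A restriction that is not well connected has a cut whose arcs can be fixed with few marks. In a well-connected restriction, one decision makes progress on many boxes at once.

### 6.1. Sparse cuts

**Lemma 6** (Sparse cut). *Let $P$ be feasible and not well connected. Let $\Pi$ be a partition of $V$ such that no free arc joins two different blocks. Then some block $D$ has a subset $Z$ with $0<\deg Z\le\frac12\deg D$ and the following property. Either the number of residual arcs leaving $Z$, or the number entering it, has the same value*

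$$\kappa=O\big((s+\log H)\deg Z/h\big)$$

*in all the networks $G_P(x)$, $x\in X(P)$.*

*Proof.* Choose $x$, $F$ and nodes $i,j$ such that the distance from $i$ to $j$ in $G_P(x)-F$ is finite and exceeds $h$. The nodes at distance at most $h/2$ from $i$, and those at distance at most $h/2$ to $j$, form disjoint subsets of one block $D$. One of them has degree at most $\frac12\deg D$. We treat the first case, the second being symmetric.

Let $Z_t$ be the set of nodes at distance at most $t$ from $i$. For $t\le h/2$ we have $t\le\deg Z_t\le2m$. Hence some $t$ with $h/4\le t<h/2$ satisfies $\deg Z_{t+1}\le(2m)^{4/h}\deg Z_t$. Put $Z=Z_t$.

A residual arc leaving $Z$ comes from $F$ or ends in $Z_{t+1}\setminus Z$. Their number is thus at most

$$s+\big((2m)^{4/h}-1\big)\deg Z .$$

This has the required order, because $\deg Z\ge h/4$ and $(2m)^{4/h}-1=O(\log H/h)$. Passing to another flow of $P$ reverses arc-disjoint residual circuits, which preserves the number of arcs leaving $Z$. □

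### 6.2. A decision that serves many boxes

With the constant $C$ of Lemma 5, define

$$\Psi(P)=\sum_{v\text{ live in }P}\big(1+\ln(H^Cw_v(P))\big).$$

Each term lies between $1$ and $1+2C\ln H$. When $P$ is restricted further, terms can only decrease or disappear.

**Proposition 4** (Progress). *If $P$ is well connected and has $n_0\ge1$ live vectors, then some extreme decision $a$ satisfies*

$$\Psi(P_a)\le\Psi(P)-\frac{n_0}{4d^2s(h+1)}.$$

*Proof.* We first attach a short circulation to each live $v$. Graft a smallest tree for $v$ on $P$ and descend from the root. If one child is infeasible, take the other, which leaves the set of flows unchanged. Otherwise take the child with fewer leaves below it, breaking ties arbitrarily. The second case occurs at most $s$ times. The leaf reached is feasible, and its flows are exactly those of $X(P)$ with prescribed values on a set $F$ of at most $s$ arcs.

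By Lemma 4 and separation, there is a vector $\mu_v$ with $\mu_v\cdot c(y)>\mu_v\cdot p$ for every flow $y$ of this leaf and every $p\in B^+(v)$. Let $x_v$ minimize $\mu_v\cdot c$ over $X(P)$.

Start from $x_v$. If the current flow has the wrong value on some $e\in F$, decompose its difference with a flow of the leaf conformally. This gives a residual circuit through $e$ that avoids the arcs of $F$ that already have the right value. Since $P$ is well connected, there is such a circuit with at most $h+1$ arcs. Augment along it and repeat.

After at most $s$ augmentations we reach a flow $x'_v$ of the leaf that differs from $x_v$ on at most $s(h+1)$ arcs. The vector $z_v=c(x'_v)-c(x_v)$ satisfies

$$\mu_v\cdot z_v>\mu_v\cdot p-\min_{y\in K(P)}\mu_v\cdot y\qquad\text{for all }p\in B^+(v).\tag{6}$$

In particular $\mu_v\cdot z_v>0$, since $v$ is live.

Next we select one of these circulations. Among the $z_v$, choose a basis of their span with determinant of maximum absolute value. It has at most $d$ members, and by Cramer's rule every $z_v$ has coordinates in $[-1,1]$ in this basis. Hence one member $z=c(x')-c(x)$ satisfies

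$$|\mu_v\cdot z|\ge\mu_v\cdot z_v/d\tag{7}$$

for at least $n_0/d$ live vectors $v$. Let $E$ be the set of arcs on which $x$ and $x'$ differ. Then $|E|\le s(h+1)$, and each of the $2|E|$ extreme decisions on $E$ is satisfied by $x$ or by $x'$.

Fix $v$ satisfying (7). We show that the decreases of its term of $\Psi$, summed over these decisions, total at least $1/(2d)$. This is clear if $v$ is not live in some $P_a$. Otherwise, let $p_a$ attain $w_v(P_a)$, and put

$$\bar p=\frac1{2|E|}\sum_ap_a,\qquad\bar M=\frac1{2|E|}\sum_aM_{P_a}(p_a).$$

Then $\bar p\in B^+(v)$, and $\bar M\subseteq K(P)$ is symmetric about $\bar p$. By (6) and (7), every $y\in\bar M$ has $|\mu_v\cdot(y-\bar p)|\le d\,|\mu_v\cdot z|$. So each chord of $\bar M$ parallel to $z$ has length at most $2d\|z\|$.

Adding the segment $[-z,z]/(2|E|)$ lengthens each such chord by $\|z\|/|E|$. The enlarged set is symmetric about $\bar p$ and lies in $K(P)$ by Lemma 3, so it lies in $M_P(\bar p)$. With the Brunn–Minkowski inequality we obtain

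$$w_v(P)\ge\Big(1+\frac1{2d|E|}\Big)\operatorname{vol}\bar M\ge\Big(1+\frac1{2d|E|}\Big)\prod_aw_v(P_a)^{1/(2|E|)}.$$

Taking logarithms gives $\sum_a\ln(w_v(P)/w_v(P_a))\ge1/(2d)$, as required.

Summing over $v$ yields $\sum_a(\Psi(P)-\Psi(P_a))\ge n_0/(2d^2)$. There are at most $2s(h+1)$ decisions, so one of them has the stated property. □

### 6.3. The tree

Algorithm 1 builds a stage when called with $S$ and $\Pi=\{V\}$.

---

**Algorithm 1:** STAGE$(P,\Pi)$

1. If no vector is live in $P$, make $P$ a leaf and return.
2. If $P$ is well connected, branch on the decision of Proposition 4. Call STAGE on both children with $\Pi$, and return.
3. Take $D$ and $Z$ from Lemma 6. Branch successively on all free arcs between $Z$ and $D\setminus Z$, stopping at infeasible restrictions. For each arc, mark the value at which its residual arc in $G_P$ is counted by $\kappa$.
4. Replace $D$ in $\Pi$ by $Z$ and $D\setminus Z$. Call STAGE on every restriction obtained in step 3.

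---

**Theorem 3** (Unit capacities). *For fixed $q$, every instance with $u_e-l_e\le1$ for all arcs satisfies*

$$\log\tau=O\big(\sqrt m\,\log T\log^3H\big).$$

*Proof.* Every recursive call has fewer free arcs or a finer partition, so Algorithm 1 terminates. We count the marks on a path of its tree.

Initially $\Psi\le(2H+1)^q(1+2C\ln H)$, and $\Psi\ge1$ while some vector is live. By Proposition 4, each mark of step 2 multiplies $\Psi$ by at most $1-\Omega(1/(sh\log H))$. There are therefore $O(sh\log^2H)$ such marks.

An execution of step 3 contributes at most $\kappa$ marks, plus one if the path ends there at an infeasible leaf. Whenever a node belongs to $Z$, the degree of its block is at least halved. The values $\deg Z$ along the path thus add up to at most $2m\log_2(2m)$. By Lemma 6, step 3 contributes $O((s+\log H)\,m\log H/h)$ marks in total.

Since $h=\Theta(\sqrt m)$, every path has $O(\sqrt m\,s\log^2H)$ marks. Lemma 1 bounds the size of the stage, and at most $q$ successive stages are needed. □

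## 7. Conclusions

A partition shared by all the boxes can be exponentially larger than the separate partitions for the boxes taken together. When $q$ is fixed and $T$ and $H$ are polynomial in $m$, Theorems 1–3 give the following worst-case orders of $\log\tau$, up to a factor $O(\log^4m)$.

| Objectives | Unit capacities | General capacities |
|---|---|---|
| $q=2$ | $m^{1/3}$ | $m^{1/3}$ |
| $q=3$ | $m^{1/2}$ | $m^{1/2}$ |
| $q\ge4$ | $m^{1/2}$ | between $m^{1/2}$ and $m^{(q-1)/(q+1)}$ |

The lower bound already allows the exact convex hull at every node and the best choice of branching arcs. More weighted sums or better opening arcs therefore cannot remove this cost from the circulation-ranking algorithm. On our instances it disappears as soon as each box may choose its own two branching decisions. These are worst-case statements, and they do not measure how much of the work observed in [17] has this cause.

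The exact exponent for four or more objectives with general capacities remains open.
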